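# Aligning Conditional Random Sampling for Hashing and Linear Estimation Costs a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are two standard ways to keep $k$ values from one permutation of a set. *One permutation hashing* keeps a minimum from each of $k$ bins. *Conditional Random Sampling (CRS)*, or bottom-$k$ sampling, keeps the $k$ smallest values. Densification converts the first sketch into aligned hash values without bias. We ask whether any procedure can do the same for the second.

We answer this for fully random hashing and sets of unrestricted size. Among estimators of the resemblance $R$ that are inner products or collision counts computed from CRS sketches, the best worst-case mean square error is $\Theta(\log k/k)$. Unaligned CRS and densified one permutation hashing both achieve $O(1/k)$.

For collision counts with bias at most $\varepsilon=o(k^{-1/2})$, we find the sharp trade-off. For fixed $0<R<1$ and sufficiently large sets, the optimal variance as $k\to\infty$ is
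$$(1+o(1))\,R(1-R)\tanh\frac{\ln(1/\varepsilon)}{2k}.$$
In particular, exactly unbiased hash values drawn from a CRS sketch, however many, are asymptotically no better on large sets than one minwise hash.

## 1. Introduction

Collections of sets are often stored only as sketches, and their uses may change after the original data are gone. Linear learning needs similarities expressed as inner products. Hash tables need them expressed as collisions. This paper studies how much accuracy is lost when a bottom-$k$ sketch is put into either form.

### 1.1. Minwise Hashing and Conditional Random Sampling

The resemblance of two nonempty finite sets is $R=|S_1\cap S_2|/|S_1\cup S_2|$. Minwise hashing with $k$ independent permutations estimates it with variance $R(1-R)/k$ (Broder et al., 1998).

The bottom-$k$ sketch (Broder, 1997), which underlies CRS (Li & Church, 2007), needs one permutation. Two such sketches reveal the first $k$ elements of the union. The fraction of these that lie in both sets is unbiased for $R$, with variance at most $R(1-R)/k$.

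We use the usual idealization of a permutation of a large space. Each element $x$ receives an independent *record* $(y_x,z_x)$. The *position* $y_x$ is uniform on $[0,1)$. The *tag* $z_x=(z_{x,1},z_{x,2},\dots)$ consists of independent uniform numbers and represents any further hashing of $x$.

The sketch of $S$ contains $|S|$ and the records of its $\min(k,|S|)$ elements of smallest position. We call these elements *visible* in $S$.

### 1.2. Aligned Estimators

We call an estimator *aligned* if it is either a *linear estimator* or a *collision estimator*:
$$\hat R=\langle\psi(S_1),\psi(S_2)\rangle\qquad\text{or}\qquad \hat R=\frac1m\sum_{j=1}^m 1\{h_j(S_1)=h_j(S_2)\}.$$
Here $\psi(S)\in\ell^2$ and $h_j(S)\in[0,1)$ are arbitrary measurable functions of the sketch and of a shared seed independent of the records. There is no limit on $m$ or on computation. The *bias* on a pair is $|E\hat R-R|$, and pairs with $S_1=S_2$ are included.

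### 1.3. One Permutation Hashing and Densification

One permutation hashing (Li et al., 2012) leaves some bins empty. Shrivastava & Li (2014) filled them by rotation, obtaining an unbiased collision estimator. Shrivastava (2017) and Mai et al. (2019) reduced its variance.

The rotation paper sets CRS aside because its samples are not aligned. It also suggests that its idea may apply to other sketches. This leads to our question: *can CRS be repaired as well?*

### 1.4. Limitation of CRS

That the usual bottom-$k$ estimators are not aligned is a familiar observation (Li et al., 2012; Dahlgaard et al., 2015). It does not rule out other estimators, and we know of no earlier lower bound that does.

Two earlier ideas are close to our question. Cohen & Kaplan (2007) showed how to draw a minwise sketch of one set from its bottom-$k$ sketch. Alignment further requires the draws for different sets to be coordinated. Also, the first $k$ elements fill about $k/\log k$ bins, by the coupon collector argument used, for example, by Dahlgaard et al. (2017). This suggests an upper bound with a logarithmic loss. Our main work is to prove that no method avoids the loss.

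### 1.5. Our Results

Section 2 gives a simple alignment scheme. Section 3 proves a lower bound of the same order for all aligned estimators. Section 4 shows that the scheme has the optimal leading constant on large sets, among collision estimators with bias $o(k^{-1/2})$. Section 5 derives the following worst-case mean square errors (MSE).

| Sketch with $k$ values | Unrestricted estimator | Aligned | Aligned and unbiased |
|---|---|---|---|
| One permutation hashing | $O(1/k)$ | $O(1/k)$ | $O(1/k)$ |
| CRS | $O(1/k)$ | $\Theta(\log k/k)$ | $\Theta(1)$ |

## 2. Our Proposed Hashing Method

Fix $p\in(0,1]$. Hash $j$ *marks* an element $x$ if $z_{x,j}\le p$. Let $\mathcal H_j(S)$ be the position of the first marked visible element of $S$. If there is none, use the position of the visible element with the smallest $z_{x,j}$.

For example, take $k=3$ and sets whose permuted elements begin $5,7,14,\dots$ and $5,6,12,14,\dots$. If 5 is marked, both sets return it. If only 6 and 7 are marked, they disagree, as they should. If the first marked element is 14, they should agree, but the second sketch does not contain it. This event causes the bias.

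Throughout, write
$$\varepsilon=(1-p)^k,\qquad c_i=p(1-p)^{i-1},\qquad \tau=\sum_{i\ge1}c_i^2=\frac p{2-p}=\tanh\frac{\ln(1/\varepsilon)}{2k},\tag{1}$$
with $\tau=1$ when $\varepsilon=0$.

**Theorem 1.** *On every pair, the collision estimator built from $\mathcal H_1,\dots,\mathcal H_m$ has bias at most $\varepsilon$, and*
$$\sqrt{E(\hat R-R)^2}\le\sqrt{R(1-R)(\tau+1/m)}+\varepsilon+\sqrt{\varepsilon/m}.$$

*Proof.* Let $U=S_1\cup S_2$, $I=S_1\cap S_2$ and $n=|U|$. Let $\tilde R$ be the estimator obtained by making every element visible. Each hash then selects a minimum under a total order, so it collides exactly when the minimum of $U$ lies in $I$.

Let $\xi_i$ indicate that the $i$-th element of $U$, by position, lies in $I$. Given the positions, the $m$ collision indicators are independent with mean $R+Z$, where
$$Z=\sum_{i\le n}c_i(\xi_i-R).\tag{2}$$
The $\xi_i$ have mean $R$ and are negatively correlated. Hence $EZ=0$ and $EZ^2\le R(1-R)\tau$. So $\tilde R$ is unbiased, with variance at most $R(1-R)(\tau+1/m)$.

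If $n\le k$, then $\hat R=\tilde R$. Otherwise, suppose hash $j$ marks one of the first $k$ elements of $U$. The first marked element is visible in each $S_i$ that contains it, so the $j$-th indicators of $\hat R$ and $\tilde R$ agree. Thus $m|\hat R-\tilde R|$ is bounded by a $\mathrm{Bin}(m,\varepsilon)$ variable. Both claims follow. ∎

If $m=k\to\infty$ and $k\varepsilon^2\to0$, then $k\tau\to\infty$. For fixed $0<R<1$, the MSE is then at most $(1+o(1))R(1-R)\tau$.

## 3. Resemblance Estimation with Inner Products

A linear estimator can use signed features, unequal weights and the set sizes. These freedoms gain at most a constant factor.

**Theorem 2.** *There are absolute constants $c_0,\Lambda_0>0$ with the following property. Let $\Lambda_0\le\Lambda\le k$ and $0<\rho<1$, and let $n$ be sufficiently large in terms of $k$ and $\rho$. Suppose an aligned estimator has bias at most $e^{-\Lambda}$ on all pairs with sizes in $[n,\Lambda n]$. Then*
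$$\mathrm{Var}(\hat R)\ge c_0\,\rho(1-\rho)\,\Lambda/k$$
*on some pair of $n$-element sets whose intersection size is within $n^{3/4}$ of $\rho n$.*

A much larger superset of $T$ sees only the first few elements of $T$. We show that $\psi(T)$ is nearly a combination of the features of such supersets. It must therefore rely on those few elements too.

### 3.1. The Features Depend on a Short Prefix

Put $\delta=2e^{-\Lambda}$. It suffices to treat linear estimators with bias at most $\delta$. Indeed, truncating hash values to $b$ binary digits makes a collision estimator linear. As $b\to\infty$, its mean and variance converge for each of the finitely many relevant triples $(|S_1|,|S_2|,|S_1\cap S_2|)$.

Let $M=\lfloor\Lambda/40\rfloor$ and fix a set $T$ of size $n$. For integers $0\le t\le4M$, take $W$ disjoint from $T$ with $|W|=tn$, and define
$$G_t=E[\psi(T\cup W)\mid\text{records of }T,\ \text{seed}].$$
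Thus $G_0=\psi(T)$. Write $\|G\|^2=E\langle G,G\rangle$. Using disjoint sets $W,W'$ and conditional independence gives
$$\Big|E\langle G_t,G_{t'}\rangle-\frac1{1+t+t'}\Big|\le\delta.\tag{3}$$
So the $G_t$ have almost the Gram matrix of the monomials $x^t$ in $L^2[0,1]$. As in Müntz's theorem, high powers can approximate the constant function. Explicitly, let
$$P(x)=\sum_{j=M}^{4M}\binom{4M}{j}x^j(1-x)^{4M-j}=\sum_{t=M}^{4M}a_tx^t.$$
We have $0\le P\le1$ on $[0,1]$ and $\int_0^1(1-P)=M/(4M+1)$. Expanding $1-P$ as the sum over $j<M$ shows that $1+\sum|a_t|\le3^{4M}$. By (3),
$$\Big\|G_0-\sum_t a_tG_t\Big\|^2\le\tfrac14+9^{4M}\delta.\tag{4}$$

Set $u=2k/(Mn)$. Call a record *early* if its position is at most $u$. *Censoring* replaces every other record by a fixed symbol. Let $\mathcal F$ be the space of square-integrable $\ell^2$-valued functions of the seed and the censored records of $T$.

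For $t\ge M$, the Chernoff bound shows that $W$ has at least $k$ early records except with probability $e^{-k/4}$. When it does, the sketch of $T\cup W$ depends on $T$ only through its censored records. The exceptional event is independent of the records of $T$ and the seed. By Cauchy–Schwarz, $G_t$ is therefore within $\sqrt{1+\delta}\,e^{-k/8}$ of $\mathcal F$.

Since $3^{4M}\le e^{0.11\Lambda}$ and $k\ge\Lambda$, both $9^{4M}\delta$ and $3^{4M}e^{-k/8}$ tend to zero as $\Lambda\to\infty$. For large $\Lambda_0$, (4) now gives
$$\mathrm{dist}(\psi(T),\mathcal F)^2\le0.28.\tag{5}$$

### 3.2. Proof of Theorem 2

We use the Hoeffding decomposition and a Cramér–Rao argument. Split the $L^2$ space of one record into three orthogonal parts: the constants, the space $V$ of mean-zero functions of the censored record, and the remainder $V'$. Expand $\psi(T)$ in the $n$-fold tensor product. Let $e_{ij}\ge0$ be the total squared norm of its components with $i$ factors in $V$ and $j$ factors in $V'$. By (5), $e_{01}\le0.28$.

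Generate two lists of $n$ records, slot by slot and independently. In each slot, the two records are:

- identical, with probability $\rho$;
- conditionally independent given a common censored record, with probability $\theta$;
- independent, with probability $1-\rho-\theta$.

The conditional expectation operator of a slot has eigenvalues $1$, $\rho+\theta$ and $\rho$ on the three parts. Hence
$$E_{\rho,\theta}\hat R=\sum_{i,j}e_{ij}(\rho+\theta)^i\rho^j.\tag{6}$$

At $\theta=0$, the lists describe two $n$-element sets with intersection size $a\sim\mathrm{Bin}(n,\rho)$ and resemblance at least $a/(2n)$. Evaluating (6) at $(0,0)$ gives $e_{00}\le\delta$. Evaluating it at $(1/10,0)$ gives
$$\frac1{20}-\delta\le\delta+\frac{e_{10}+e_{01}}{10}+\frac{1+\delta}{100}.$$
For large $\Lambda_0$, it follows that $e_{10}\ge0.1$.

Return to the given $\rho$. The law of a slot has density $1+\theta\zeta$ with respect to its law at $\theta=0$, where $\zeta$ takes these values:

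| | Some record is early | Neither is early |
|---|---|---|
| Identical records | $1/\rho$ | $0$ |
| Distinct records | $-1/(1-\rho)$ | $u/((1-\rho)(1-u))$ |

At $\theta=0$ we have $E\zeta=0$ and $E\zeta^2=u/\rho+2u/(1-\rho)$. Let $Y$ be the sum of $\zeta$ over the slots. Differentiating (6) at $\theta=0$, where every term is nonnegative, yields
$$E[\hat RY]\ge e_{10}\ge0.1,\qquad\text{while}\qquad EY^2\le\frac{4k}{M\rho(1-\rho)}.$$

It remains to fix $a$. We have $E[|\hat R|\mid a]\le1+\delta$ and $|Y|=O(n)$. The event $|a-\rho n|>n^{3/4}$ has probability at most $2e^{-2\sqrt n}$, so it contributes $o(1)$ to $E[\hat RY]$ as $n\to\infty$. Moreover,
$$E[Y\mid a]=\frac{u(a-\rho n)}{\rho(1-\rho)}\to0\quad\text{in }L^1.$$
Let $v$ be the largest value of $\mathrm{Var}(\hat R\mid a)$ over $|a-\rho n|\le n^{3/4}$. Conditional Cauchy–Schwarz gives $0.1-o(1)\le\sqrt{v\,EY^2}$. Since $M\ge\Lambda/80$, the theorem follows. ∎

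## 4. Hash Values for Near Neighbor Search

For hash values whose collision probability approximates $R$, Theorem 1 has the right constant.

**Theorem 3.** *Fix $0<R_0\le1/2$. Let $k\to\infty$, with $\varepsilon=\varepsilon_k\ge0$ and $k\varepsilon^2\to0$. Suppose a collision estimator has bias at most $\varepsilon$ on all pairs. On every pair with $R_0\le R\le1-R_0$ whose union is sufficiently large in terms of $k,\varepsilon,R_0$,*
$$\mathrm{Var}(\hat R)\ge(1-o(1))\,R(1-R)\tanh\frac{\ln(1/\varepsilon)}{2k}.$$

We may assume $\varepsilon\ge e^{-k^2}$, because $\tanh(k/2)\to1$. Define $p,c_i,\tau$ by (1), and $U,I,n,\xi_i,Z$ as in Section 2. Constants in $O(\cdot)$ may depend on $R_0$. We take $n$ large enough that terms vanishing as $n\to\infty$ are at most $\varepsilon^2$.

Let $g=h_J$, where a uniform index $J$ is added to the seed. Write $S\approx T$ if both sets are nonempty and $g(S)=g(T)$. For sets chosen independently of the records and seed, three facts hold.

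- **(a)** If $S,T$ are disjoint, then $\Pr(S\approx T)\le\varepsilon$.
- **(b)** If a nonempty $N$ is partitioned into $t$ parts, then $N\approx S$ for some part $S$, except with probability $3(t-1)\varepsilon$.
- **(c)** If $A\subseteq S\subseteq N$, then $\Pr(A\approx N,\ S\not\approx N)\le4\varepsilon$.

Fact (a) is the bias bound. For (b) with two parts, the two collision probabilities sum to at least $1-2\varepsilon$, and (a) bounds their overlap. Induction gives the general case. For (c), apply (b) to $S$ and $N\setminus S$, then (a) to $A$ and $N\setminus S$.

### 4.1. Every Hash Has a Winner

A hash value need not name an element. We first show that it behaves as if it did. This is in the spirit of the completeness theorem of Broder & Mitzenmacher (2001), and the proof follows Friedgut's (2008) spectral argument for intersecting families.

Put $r=R_0/2\le1/4$. An *$r$-random subset* keeps each element independently with probability $r$. We use the following result.

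**Biased FKN theorem** (Friedgut, Kalai & Naor, 2002; for biased measures see Jendrej et al., 2015). *Let $f(A)\in\{0,1\}$ be a function of an $r$-random subset, with Fourier weight $\gamma$ above degree one. Then $f$ differs with probability at most $C_r\gamma$ from a constant, from some $1\{x\in A\}$, or from some $1\{x\notin A\}$.*

**Lemma 1.** *Each nonempty set $T$ has a winner $w(T)\in T$, whose record is determined by the seed and the unordered records of $T$, such that for an $r$-random $A\subseteq T$,*
$$\Pr\big(1\{A\approx T\}\ne1\{w(T)\in A\}\big)=O(\varepsilon).\tag{7}$$
*For the pair in Theorem 3,*
$$\Pr\big(1\{S_1\approx S_2\}\ne1\{w(U)\in I\}\big)=O(\varepsilon).\tag{8}$$

*Proof.* Fix the records and seed. Let $f(A)=1\{A\approx T\}$ have mean $\mu$ and weight $\gamma$ above degree one. Assign each element independently to $A$, to $A'$ or to neither, with probabilities $r,r,1-2r$. With $\sigma=r/(1-r)$,
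$$Ef(A)f(A')=\sum_{Q\subseteq T}(-\sigma)^{|Q|}\hat f(Q)^2\ge\frac{(\mu-r)^2+r(\mu-r)}{1-r}+(\sigma-\sigma^3)\gamma.$$
Now average over the records and seed. The left side is at most $\varepsilon$ by (a), and $E\mu\ge r-\varepsilon$. Hence $E[(\mu-r)^2+\gamma]=O(\varepsilon)$.

Let $w(T)$ be the element $x$ for which $1\{x\in A\}$ is closest to $f$, breaking ties by position. The other functions in the FKN theorem have means at distance at least $r$ from $r$. If the theorem returns one of them, then $(\mu-r)^2+\gamma$ is bounded below by a positive constant. In all cases, $f$ differs from $1\{w(T)\in A\}$ with probability $O((\mu-r)^2+\gamma)$. This proves (7).

For (8), take $T=U$. By symmetry, the error probability in (7) for a given $A$ depends only on $|A|$. Since $|S_i|\ge2rn$, (7) remains true when $A$ is a uniform subset of $S_i$ of size $\min(\mathrm{Bin}(n,r),|S_i|)$. Together with (c), this gives
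$$\Pr(w(U)\in A,\ S_i\not\approx U)=O(\varepsilon).$$
Each element of $S_i$ belongs to $A$ with probability at least $r/2$, independently of the records and seed. Therefore $\Pr(w(U)\in S_i,\ S_i\not\approx U)=O(\varepsilon)$.

Thus $w(U)\in I$ implies $S_1\approx S_2$, except with probability $O(\varepsilon)$. The first event has probability $R$ and the second at most $R+\varepsilon$. This proves (8). ∎

### 4.2. A Winner Must Stay Visible

Let $T,T_1,T_2,\dots$ be disjoint blocks of a common size $n'\ge k+1/\varepsilon$. Say that $T$ *beats* $T_i$ if $T\cup T_i\approx T$. Define
$$X=\Pr(T\text{ beats }T_1\mid\text{records of }T,\ \text{seed}).$$

**Lemma 2.** *For every $M\ge1$,*
$$EX^M=\frac1{M+1}+O(M\varepsilon),\tag{9}$$
$$\Pr\big(T\text{ beats }T_1,\dots,T_M,\text{ and at least }k\text{ of their elements precede }w(T)\big)=O(M\varepsilon).\tag{10}$$

*Proof.* Let $N=T\cup T_1\cup\dots\cup T_M$. Up to probability $O(M\varepsilon)$, $T$ beats every block exactly when $N\approx T$. One direction is (c). For the other, suppose $T$ beats every block and $N\not\approx T$. By (b), $N\approx T_i$ for some $i$. By (c), $T\cup T_i\approx T_i$, so $T\approx T_i$, which (a) makes unlikely. Since the blocks are conditionally independent, (9) follows from the bias bound for $(T,N)$.

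For (10), put $w=w(T)$. It suffices to show that
$$\Pr(N\approx T,\ w\text{ is invisible in }N)=O(\varepsilon).$$
Condition on the seed, on which elements are visible in $N$, and on their records. The remaining records are i.i.d. Resample them, and mark the resulting quantities with a star. The sketch of $N$ is unchanged, so $g^*(N)=g(N)$.

For $S\subseteq T$, the original records on $S$ together with the resampled records on $N\setminus S$ have the original joint law. By (a), $\Pr(g(S)=g^*(N\setminus S))\le\varepsilon$. Applying (b) to the resampled records gives
$$\Pr\big(S\approx N,\ g^*(S)\ne g(N)\big)\le4\varepsilon.\tag{11}$$

Take an $r$-random $A\subseteq T$, and suppose $N\approx T$ and $w\in A$. The following steps fail with total probability $O(\varepsilon)$. By (7), $A\approx N$. By (11), $g^*(A)=g(N)=g^*(T)$. By (7) again, $w^*\in A$.

The set $A$ is independent of the seed and both collections of records. Hence
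$$r(1-r)\Pr(N\approx T,\ w\ne w^*)=O(\varepsilon).$$
Finally, under the conditioning, $w^*$ is independent of $w$ and is equally likely to be any of the elements of $T$ invisible in $N$. There are at least $n'-k$ of these. So $\Pr(w=w^*,\ w\text{ invisible})\le1/(n'-k)\le\varepsilon$. ∎

### 4.3. The Rank of the Winner

Let $\kappa$ be the rank of $w(U)$ in $U$ by position. We show that, asymptotically, $\kappa$ is stochastically no larger than the geometric rank of Section 2.

**Lemma 3.** $Ec_\kappa\ge(1-o(1))\tau$.

*Proof.* By passing to subsequences, we may assume $p\to p_0\in[0,1]$.

**Case $p_0=0$.** Here $kp\sim\ln(1/\varepsilon)\to\infty$. Take $T=U$, and let $y$ be the position of its winner. By (9), $X$ converges in law to a uniform variable on $[0,1]$.

Fix $t>0$ and $0<\eta<1$. Set
$$\mathcal E=\{ny\ge t/p,\ X\ge e^{-t(1-\eta)}\},\qquad M=\lceil(1+\eta)kp/t\rceil.$$
On $\mathcal E$, the number of elements of a fresh block preceding the winner is binomial with mean at least $t/p\to\infty$. By Chebyshev's inequality, it is at least $t/((1+\eta)p)\ge k/M$ with probability $1-o(1)$. So on $\mathcal E$, the event in (10) has conditional probability at least
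$$\big(e^{-t(1-\eta)}-o(1)\big)^M=\varepsilon^{1-\eta^2+o(1)}.$$
As $M$ is logarithmic in $1/\varepsilon$, (10) forces $\Pr(\mathcal E)\to0$. Letting $\eta\to0$ gives $\limsup\Pr(ny\ge t/p)\le e^{-t}$.

The number of elements of $U$ with position below $t/(np)$ is $(1+o(1))t/p$ in probability. Hence $\limsup\Pr(p\kappa>t)\le e^{-t}$ for every $t>0$. It follows that
$$\liminf E(1-p)^{\kappa-1}\ge\int_0^\infty e^{-2t}\,dt=\tfrac12.$$
Since $\tau\sim p/2$, this proves the claim.

**Case $p_0>0$.** Now $\varepsilon$ is exponentially small in $k$. Cut $U$ into $s=k^2$ blocks of size $\lfloor n/s\rfloor$, with fewer than $s$ elements left over. Let $T$ be one block.

Take an $r$-random $A\subseteq U$. If $U\approx T$ and $w(T)\in A$, then (7), (c) and (7) give in turn $A\cap T\approx U$, $A\approx U$ and $w(U)\in A$, up to probability $O(\varepsilon)$. As before, this implies
$$\Pr(U\approx T,\ w(T)\ne w(U))=O(\varepsilon).$$
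Also, $\Pr(U\approx T)\ge\Pr(w(U)\in T)-\varepsilon$. Using (c), we conclude that up to probability $O(s\varepsilon)$, the event $w(U)\in T$ implies that $w(U)=w(T)$ and that $T$ beats all other blocks.

Given the records of $T$ and the seed, call another block *strong* if $T$ does not beat it. Call it *low* if $T$ beats it and it contains an element preceding $w(T)$. Let the probabilities of these types be $\alpha=1-X$ and $\beta$.

Fix $j\ge1$. By symmetry, except with probability $o(1)$, the event $\kappa>j$ implies that the winner and the first $j$ elements of $U$ lie in $j+1$ distinct blocks. Therefore
$$\Pr(\kappa>j)\le\int\Pr\big(\mathrm{Bin}(s-1,\beta/X)\ge j\big)\,d\nu+o(1),\qquad d\nu=sX^{s-1}\,d\Pr.\tag{12}$$
By (9), $\int X^{s\ell}d\nu\to1/(\ell+1)$ for each integer $\ell\ge0$. So $\nu$ has mass tending to one, and under $\nu$ the variable $X^s$ becomes uniform. Consequently $X\to1$, and $s\alpha$ converges in law to an exponential variable of mean one.

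To bound $\beta$, inspect fresh blocks until $k$ of them are strong or low. All $k$ are low with probability $(\beta/(\alpha+\beta))^k$, independently of the waiting time. If $\beta\ge s^{-2}$, the waiting time is at most $2ks^2$ with probability at least $1/2$. Summing (10) over $M\le2ks^2$ gives
$$E\Big[1\{\beta\ge s^{-2}\}\Big(\frac\beta{\alpha+\beta}\Big)^k\Big]=O(k^{10}\varepsilon).$$

Fix $q\in(1-p_0,1)$ and put $\lambda=q/(1-q)$. By Markov's inequality, $\beta\le s^{-2}+\lambda\alpha$ outside a set of $\nu$-measure $O(sk^{10}\varepsilon q^{-k})=o(1)$. Then (12) yields
$$\limsup\Pr(\kappa>j)\le\int_0^\infty e^{-t}\Pr(\mathrm{Poisson}(\lambda t)\ge j)\,dt=q^j.$$
Let $q\downarrow1-p_0$. Apply Fatou's lemma to $Ec_\kappa=\sum_j(c_j-c_{j+1})\Pr(\kappa\le j)$. This gives $\liminf Ec_\kappa\ge p_0/(2-p_0)=\lim\tau$. ∎

### 4.4. Proof of Theorem 3

The vector $(\xi_i)$ indicates a uniform subset of $Rn$ ranks. It is independent of the unordered records and the seed, and hence of $\kappa$. By (2) and Lemma 3,
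$$E[\xi_\kappa Z]\ge R(1-R)\Big(Ec_\kappa-\frac1{n-1}\Big)\ge(1-o(1))R(1-R)\tau.$$

The $\xi_i$ are negatively associated (Joag-Dev & Proschan, 1983), so Hoeffding's bound $\Pr(|Z|>t)\le2e^{-2t^2/\tau}$ applies. Also $|Z|\le1$. Take $t=\sqrt{\tau\ln(1/\varepsilon)}$. Since $E[\hat RZ]=E[1\{S_1\approx S_2\}Z]$, (8) gives
$$\big|E[\hat RZ]-E[\xi_\kappa Z]\big|\le O\big(\varepsilon\sqrt{\tau\ln(1/\varepsilon)}\big)+2\varepsilon^2=o(\tau).$$
The last step uses $k\varepsilon^2\to0$ and $\tau=\Theta(\min\{1,\ln(1/\varepsilon)/k\})$.

Finally, $EZ=0$ and $EZ^2\le R(1-R)\tau$. Hence
$$\mathrm{Var}(\hat R)\ge\frac{(E[\hat RZ])^2}{EZ^2}\ge(1-o(1))R(1-R)\tau.\qquad∎$$

## 5. The Cost of Alignment

### 5.1. Mean Square Error

**Corollary 1.** *As $k\to\infty$, the smallest worst-case MSE of an aligned estimator on CRS sketches is $\Theta(\log k/k)$. If set sizes are restricted to a known range $[n,Bn]$, with $B\ge\Lambda_0$ and $n$ sufficiently large in terms of $k$, it is $\Theta(\min\{B,\log k\}/k)$.*

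*Proof.* For the lower bounds, we may assume the MSE is at most $k^{-1/2}$ on all allowed pairs. The bias is then at most $k^{-1/4}$. Apply Theorem 2 with $\rho=1/2$ and $\Lambda=\min\{B,\frac14\ln k\}$, taking $B=\infty$ in the unrestricted case.

Theorem 1 with $m=k$ and $\varepsilon=k^{-1/2}$ gives MSE at most $(1+o(1))\ln k/(16k)$ on all pairs.

If $B\le\ln k$, keep only the visible elements with position at most $k/(2Bn)$. Except with probability $e^{-\Omega(k/B)}=O(B/k)$, both sketches contain all their elements below this threshold, and the union has at least $k/(4B)$ of them. These form a uniform sample of the union. Applying $k$ independent minwise hashes to the retained elements gives MSE $O(B/k)$. ∎

The full loss thus appears as soon as set sizes vary by a factor of order $\log k$.

### 5.2. Exact Unbiasedness

Theorem 2 with $\Lambda=k$ shows that every unbiased linear estimator has worst-case variance at least an absolute constant, however large the sketch is.

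For unbiased collision estimators, Theorem 3 gives the variance of a single minwise hash. This holds for each fixed $k$ as well, because a sketch can be computed from any longer one. Thus $\liminf\mathrm{Var}(\hat R)\ge R(1-R)$ as the sets grow with $R$ fixed.

### 5.3. Comparison with One Permutation Hashing

For completeness, we verify the first row of the table with a variant of Shrivastava's (2017) scheme. Each of $k$ hashes scans the bins in an independent shared random order and returns the minimum of the first nonempty bin.

Let $F$ be the number of bins occupied by the union, whose size is $n\ge2$. Given the positions, the collision indicators are independent. Their mean is the unbiased estimator of Li et al. (2012), which has variance
$$R(1-R)\,\frac{nE[1/F]-1}{n-1}.$$
By symmetry, $E[1/F]$ is the probability that a given element lies in the leftmost occupied bin. Therefore
$$E[1/F]=\frac1k\sum_{i=1}^k(i/k)^{n-1}\le\frac1n+\frac1k.$$
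The collision estimator is unbiased, with variance at most $3R(1-R)/k$.

## 6. Conclusion

Empty bins and unaligned samples look like similar defects, but under fully random hashing only the first can be removed at constant cost. Aligning CRS multiplies its worst-case MSE by order $\log k$, and exact unbiasedness prevents the worst-case error from vanishing at all.

Our bounds concern estimators that approximate $R$ and apply the same map to both sets. They do not exclude useful hash tables with a different collision curve. The leading constants for general linear estimators, and for the MSE without a bias constraint, remain open.
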